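# The Minimax Variance of Multi-Agent Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of the basic multi-agent policy gradient (MAPG) estimator can grow linearly with the number of agents $n$. Counterfactual and optimal baselines remove this growth when an exact joint critic is supplied for free. We determine the smallest worst-case error that any estimator can achieve when the joint $Q$-function is known only through $N$ evaluations. If local advantages have mean square at most $\epsilon^2$, the minimax squared error per agent is
$$\Theta\!\left(\frac{\epsilon^2}{\kappa}\min\Big\{1,\frac nN\Big\}\right),\qquad \kappa=\min\{k\ge1:(n/k)^k\ge N\},$$
for all $N$ up to $e^{cn}$. The lower bound allows bias, adaptive exploration and arbitrary learned critics, and it holds for deterministic one-step games. Matching the guarantee of COMA therefore takes exponentially many evaluations. For $N\approx n^\alpha$ with $k<\alpha<k+1$, we also find the leading constant. On-policy sampling can divide the basic worst-case variance by exactly $k+1$. No exploration scheme can divide it by more than $2k+1$, and a critic-free scheme attains this value for uniform binary policies. We extend the lower bound to uniformly bounded local advantages and the upper bound to trajectories of Markov games.

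## 1 Introduction

Policy gradient methods estimate an ascent direction from sampled returns, so their cost depends on the variance of the estimate. In cooperative multi-agent reinforcement learning (MARL), the return also carries the exploration noise of every teammate. The usual remedy is a centralised critic with a counterfactual baseline, as in COMA [1].

Kuba et al. [2] made this quantitative. When local advantages are bounded by $\epsilon$, they bound the excess variance of the centralised estimator over the decentralised one by $O(n\epsilon^2)$, and that of COMA by $O(\epsilon^2)$. They also derive the optimal baseline (OB). Their analysis assumes that the critic is exact, and they name variance reduction without $Q$-critics as a direction for further work.

An exact critic is a table with exponentially many entries. A learner must pay for it with samples, and it could spend those samples in other ways, such as counterfactual rollouts or correlated exploration. This leaves a basic question: *once all evaluations are counted, can any method remove the factor $n$?*

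To our knowledge, later work does not answer it. Yang and Liu [3] describe the linear growth for the standard estimator. Ben-Gal and Tong [4] and Zhao et al. [5] find optima within families of baselines or control variates, and these optima are expressed through exact conditional means. The Cramér–Rao and efficiency bounds for policy gradients [6, 7] vanish in deterministic environments. The lower bound of Cesani et al. [8] for policy optimisation also comes from transition noise.

We answer the question over all estimators. Our contributions are as follows.

1. We determine the minimax error up to constants, for every policy with action probabilities bounded below and every budget up to $e^{cn}$ (Theorem 1).
2. We find the exact on-policy constant at polynomial budgets. We show that adaptive exploration improves it by less than a factor of two, and we construct an exactly optimal critic-free estimator for uniform binary policies (Theorem 2).
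3. Under the uniform bound used in [2], we show that order $n\epsilon^2/N$ is optimal on-policy at every polynomial budget $N\ge n$. Matching COMA takes exponentially many evaluations, even adaptively (Theorem 3 and Corollary 1).
4. We give an unbiased estimator with the same dependence on $n$ and $N$ for trajectories of finite Markov games (Theorem 4).

## 2 Preliminaries & Background

### 2.1 Multi-Agent Reinforcement Learning Problem

We consider a cooperative Markov game with $n$ agents, finite action sets $\mathcal A^i$, discount $\gamma$ and product policy $\pi=\prod_i\pi^i$. Its value functions are $V$ and $Q$.

Until Section 3.4 we fix a state and omit it, so $Q$ is a function of the joint action $a$. Every such function is the $Q$-function of a deterministic one-step game, in which one evaluation is one episode. We write $|\cdot|$ for the Euclidean norm. We write $\|\cdot\|$ for the $L^2(\pi)$ norm of a function and for the operator norm of a matrix.

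Let $\mathbb E_i$ average over $a^i\sim\pi^i$. The *local advantage* of agent $i$ is $A^i=Q-\mathbb E_iQ$. Put $\mathcal E(Q)=\sum_i\|A^i\|^2$, and define
$$\mathcal G_2(\epsilon)=\{Q:\mathcal E(Q)\le n\epsilon^2\},\qquad \mathcal G_\infty(\epsilon)=\{Q:|A^i(a)|\le\epsilon\text{ for all }i,a\}.$$
The second class is the hypothesis of [2], and it is contained in the first.

### 2.2 The Multi-Agent Policy Gradient Estimation Problem

Let the coordinates of $\psi^i(a^i)$ form an orthonormal basis of the mean-zero functions in $L^2(\pi^i)$. Put $\psi=(\psi^1,\dots,\psi^n)\in\mathbb R^d$, where $d=\sum_i(|\mathcal A^i|-1)$. The target is
$$g(Q)=\mathbb E_{a\sim\pi}[Q(a)\psi(a)]=(g^1,\dots,g^n).$$

This is the MAPG in normalised coordinates. Any score can be written as $\nabla_{\theta^i}\log\pi^i=M_i\psi^i$ for a matrix $M_i$, and agent $i$'s gradient is then $M_ig^i$. For softmax logits with all action probabilities at least $p$, we have $p|x|^2\le|M_ix|^2\le|x|^2$. Our rates therefore also hold for ordinary softmax gradients.

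An *estimator* knows $\pi$ and chooses $N$ joint actions, possibly adaptively and at random. It observes their exact $Q$-values and returns any vector $\hat g$. It is *on-policy* if the joint actions are independent draws from $\pi$. Its *risk* is $\frac1n\mathbb E|\hat g-g(Q)|^2$, which for an unbiased estimator is the variance per agent. For $q\in\{2,\infty\}$, let
$$R_q=\inf_{\hat g}\ \sup_{Q\in\mathcal G_q(\epsilon)}\ \frac1n\,\mathbb E|\hat g-g(Q)|^2 .$$
Let $R_q^{\rm on}\ge R_q$ be the same infimum over on-policy estimators.

### 2.3 Existing Methods

On $\mathcal G_2(\epsilon)$, averaging $(Q-V)\psi^i$ has risk at most $n\epsilon^2/(pN)$. With a free exact critic, COMA averages $A^i\psi^i$ and has risk at most $\epsilon^2/(pN)$, and OB is no worse. Computing these baselines by evaluation costs $d+1$ calls per sample, which restores the factor $n$.

Our estimators build on established tools: low-degree approximation [9], randomised orthogonal arrays [10], and trajectory-wise control variates [6, 11]. For uniform binary policies, $2g$ is the vector of Banzhaf values, for which Witter et al. [12] use regression adjustment. Uribarri and Matakos [13] prove lower bounds by interaction order for the exact computation of Shapley values. Thresholds at integer powers of the dimension are known in kernel regression [14], and Biau [15] studies the resolvable degree in regression on the cube.

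Our main lower bound uses a squared kernel, an idea taken from lower bounds for deterministic quadrature [16, 17]. We turn it into an information inequality for all agents at once, valid for randomised adaptive estimators.

## 3 Analysis and Construction of Optimal Multi-Agent Policy Gradient Estimates

We make two assumptions. Constants $c,C>0$ depend only on $p$ unless stated otherwise.

**Assumption 1.** Each agent has at least two actions, and every action has probability at least $p>0$. In particular, $n\le d\le n/p$.

**Assumption 2.** The budget satisfies $2\le N\le e^{c_*n}$, where $c_*=c_*(p)>0$ is sufficiently small.

### 3.1 Analysis of the Minimax Variance

Define
$$\kappa=\min\{k\in\mathbb N,\ k\ge1:(n/k)^k\ge N\}.$$
Thus $\kappa=1$ when $N\le n$, it stays bounded when $N$ is polynomial in $n$, and always $\kappa\le1+\log N$.

**Theorem 1 (Minimax variance).** We have
$$\frac{c\,\epsilon^2}{\kappa}\min\Big\{1,\frac nN\Big\}\ \le\ R_2\ \le\ R_2^{\rm on}\ \le\ \frac{C\epsilon^2}{\kappa}\min\Big\{1,\frac nN\Big\}.$$
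For $N>n$, the upper bound is attained by an unbiased estimator.

The theorem rests on two lemmas. Let $Q^{\le k}$ be the orthogonal projection of $Q$ onto sums of functions of at most $k$ agents, and put $Q^{>k}=Q-Q^{\le k}$. Let $\Lambda_k=\sum_{j\le k}\binom njp^{-j}$.

**Lemma 1 (Learning low-order interactions).** Let $Q\in\mathcal G_2(\epsilon)$. Then $\|Q^{>k}\|^2\le n\epsilon^2/(k+1)$. From $N_1+1$ on-policy evaluations one can construct a critic $h=h^{\le k}$ with
$$\mathbb E\|h-Q^{\le k}\|^2\le2\Lambda_kn\epsilon^2/N_1 .$$

With $N_2$ fresh samples, this critic gives the unbiased estimator
$$\hat g=g(h)+\frac1{N_2}\sum_{t=1}^{N_2}\big(Q(a_t)-h(a_t)\big)\psi(a_t).\tag{1}$$

The second lemma shows that interactions between agents can hide the gradient as effectively as independent reward noise.

**Lemma 2 (One unit of information per evaluation).** For each integer $k\ge0$ there is a centred Gaussian function $\eta$ of the joint action with the following properties.

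(a) $\mathbb E\,\mathcal E(\eta)\le(2k+1)d$.

(b) $\mathbb E|g(\eta)|^2\le n^2\big(\tfrac{k+1}{p^4n}\big)^{k+1}$.

(c) Let $Q=\langle w,\psi\rangle+\eta$, where $w\sim\mathcal N(0,\tau^2I_d)$ is independent of $\eta$. After any $N$ adaptive evaluations, the posterior of $w$ is Gaussian, and its precision matrix has trace at most $N+d/\tau^2$.

*Proof sketch of Theorem 1.* (Appendix B has the full proofs.) The budget suffices to learn interactions of order proportional to $\kappa$, so (1) gives the upper bound. For the lower bound, part (c) spreads $N$ units of information over $d$ coordinates. This leaves a squared error of about $d/N$ in each coordinate of $w$. By (b), $g(Q)$ is close to $w$ once $k$ is a suitable multiple of $\kappa$. By (a), scaling $Q$ into $\mathcal G_2(\epsilon)$ multiplies squared errors by order $\epsilon^2/\kappa$. ∎

### 3.2 The Optimal Constants

At polynomial budgets, the product of the minimax risk and $N$ follows a staircase.

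**Theorem 2 (Variance staircase).** Fix $p$ and a non-integer $\alpha>1$. Put $k=\lfloor\alpha\rfloor$ and $N=\lceil n^\alpha\rceil$, and let $n\to\infty$. For every sequence of policies satisfying Assumption 1,
$$R_2^{\rm on}=(1+o(1))\frac{d\epsilon^2}{(k+1)N},\qquad R_2\ge(1-o(1))\frac{d\epsilon^2}{(2k+1)N}.$$
If every $\pi^i$ is uniform on two actions, then
$$R_2=(1+o(1))\frac{n\epsilon^2}{(2k+1)N}.$$

The last value is attained with neither a critic nor a baseline. Write the actions as $\pm1$, so that $\psi^i=a^i$. Give agent $i$ a label $\ell_i\in\mathbb F_2^r$ and an independent uniform sign $\xi_i$. Run one episode for each $u\in\mathbb F_2^r$, and set
$$a_u^i=\xi_i(-1)^{u\cdot\ell_i},\qquad \hat g^i=2^{-r}\sum_uQ(a_u)\,a_u^i.\tag{2}$$
Each $a_u$ has law $\pi$. Thus (2) is the vanilla estimator with exploration coordinated across episodes.

**Lemma 3 (Coordinated exploration).** Fix $k\ge1$ and $\delta>0$. For all large $n$, there are random labels with $2^r=O_{k,\delta}(n^k)$ such that, for every $Q$ and $i$, estimator (2) is unbiased and
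$$\operatorname{Var}(\hat g^i)\le(1+\delta)\,2^{-r}\,\|Q^{>2k}\|^2 .$$

Appendix C proves Lemma 3 and Theorem 2. A budget that lets an on-policy critic remove interactions through order $k$ lets coordination remove them through order $2k$. Adaptivity gives no further gain in the worst case.

### 3.3 Uniformly Bounded Local Advantages

The Gaussian games in Lemma 2 control local advantages only in mean square. The smaller class of [2] needs different constructions.

**Theorem 3.** Let every $\pi^i$ be uniform on two actions. Then

(i) $\displaystyle R_\infty\ge\frac{c\,\epsilon^2}{\log(2+N/n)}\min\Big\{1,\frac nN\Big\}$;

(ii) $\displaystyle \frac{c\,\epsilon^2}{\kappa\log(2\kappa)}\min\Big\{1,\frac nN\Big\}\le R_\infty^{\rm on}\le\frac{C\epsilon^2}{\kappa}\min\Big\{1,\frac nN\Big\}$.

The proof is in Appendix D. In particular, $R_\infty^{\rm on}=\Theta_\alpha(n\epsilon^2/N)$ whenever $n\le N\le n^\alpha$. The linear dependence on $n$ that [2] found for one estimator is thus shared by all on-policy estimators at these budgets.

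**Corollary 1 (The cost of matching COMA).** Let the policy be uniform binary, and let $N\ge n\ge2$ and $K\ge1$. If an estimator has risk at most $K\epsilon^2/N$ on $\mathcal G_\infty(\epsilon)$, then $N\ge e^{cn/K}$.

*Proof.* Either $N>e^{c_*n}$, or Theorem 3(i) gives $\log(2+N/n)\ge cn/K$. ∎

### 3.4 Implementation on Trajectories

Consider a Markov game with $S$ states and $|r(s,a)|\le\beta$. Suppose that Assumption 1 holds and $Q(s,\cdot)\in\mathcal G_2(\epsilon)$ at every state. Let $z^i=\nabla_{\theta^i}\log\pi^i$ satisfy $|z^i|\le B$, and let $\sigma^2$ bound $\operatorname{Var}(\gamma V(s_{t+1})\mid s_t,a_t)$. As in [2], trajectories are infinite and the gradient is $\mathbb E\sum_t\gamma^tQ(s_t,a_t)z_t^i$.

For a critic $h$, put $\bar h(s)=\mathbb E_ah(s,a)$ and $\delta_t=r_t+\gamma\bar h(s_{t+1})-h(s_t,a_t)$. Define
$$\hat G^i=\sum_{t\ge0}\gamma^t\Big(\mathbb E_a[h(s_t,a)z^i(s_t,a)]+z_t^i\sum_{l\ge t}\gamma^{l-t}\delta_l\Big).\tag{3}$$

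**Theorem 4.** Let $0\le k\le n$. One can fit $h$ on half of $N$ on-policy trajectories so that the average of (3) over the other half is unbiased, with variance per agent at most
$$\frac{CB^2}{(1-\gamma)^3N}\left(\frac{n\epsilon^2}{k+1}+\sigma^2+\frac{S\Lambda_k\beta^2}{(1-\gamma)^2N}\right).$$
If $N^{1/3}\ge S\beta^2/((1-\gamma)^2n\epsilon^2)$, a suitable $k$ gives the bound $CB^2(n\epsilon^2/\kappa+\sigma^2)/((1-\gamma)^3N)$.

The proof is in Appendix E. The hard games for Theorem 1 have $S=2$, $\sigma=0$ and $\beta\le Cn\epsilon$. For fixed $\gamma$, the term $n\epsilon^2/(\kappa N)$ therefore cannot be improved.

## 4 Numerical Toy Example

Take eight agents with uniform $\pm1$ actions and $Q(a)=\sum_ia^i+\sum_{i<j}a^ia^j$. Then $V=0$ and $g^i=1$. The score norm is constant, so OB coincides with COMA.

| Method, with 16 sampled joint actions | Evaluations of $Q$ | Variance per agent |
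|---|---|---|
| Vanilla MAPG | 16 | $35/16$ |
| COMA or OB | 144 | $7/16$ |
| Estimator (2), labels $(1,v)$ for $v\in\mathbb F_2^3$ | 16 | $0$ |

The first two values hold because $a^iQ-1$ and $a^iA^i-1$ are sums of 35 and 7 orthonormal characters. The third follows from (6) below, since no one, two or three of the labels sum to zero.

## 5 Conclusion

Once the critic is paid for, the minimax variance of MAPG estimation for $N\ge n$ has order $n\epsilon^2/(\kappa N)$. Learned critics and adaptive exploration together gain only the factor $\kappa$, which is constant at polynomial budgets. This is a worst-case statement: a larger guaranteed gain requires structure beyond small local advantages.

Three refinements remain open. Theorem 3 leaves a factor $\log(2\kappa)$ on-policy, and a factor of at most order $\log n$ for adaptive estimators. For general policies, the adaptive constant in Theorem 2 is determined only within a factor of two. We have also not optimised the horizon dependence in Theorem 4.

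## Appendix A. Preliminary Remarks

Auxiliary symbols introduced in a proof are local to that proof.

**Remark 1 (Interaction orders).** Completeness of the basis gives
$$\langle\psi^i(x),\psi^i(y)\rangle=\frac{\mathbf 1\{x=y\}}{\pi^i(x)}-1 .$$
Hence $pn\le|\psi|^2\le n/p$ and $\mathbb E|\psi|^2=d$.

Products of basis functions of distinct agents form an orthonormal basis of $L^2(\pi)$. Grouping them by their set of agents gives the Hoeffding decomposition $Q=\sum_UQ_U$. Since $A^i=\sum_{U\ni i}Q_U$,
$$\mathcal E(Q)=\sum_U|U|\,\|Q_U\|^2.\tag{4}$$
In particular, $|g(Q)|^2\le\operatorname{Var}Q\le\mathcal E(Q)$. The last step is the Efron–Stein inequality, which is Lemma 3 of [2].

The projection onto order at most $k$ has kernel
$$K_k(a,b)=\sum_{|U|\le k}\prod_{i\in U}\langle\psi^i(a^i),\psi^i(b^i)\rangle ,$$
and $\|K_k(a,\cdot)\|^2=K_k(a,a)\le\Lambda_k$.

**Remark 2 (The parameter $\kappa$).** Put $\rho=n/\kappa$ and $\rho_0=16/p^8$, and take $c_*\le1/(2\rho_0)$. Assumption 2 forces $n\ge(\log2)/c_*$, so we may take $n$ larger than any constant depending on $p$. The integer $j=\lfloor n/\rho_0\rfloor$ satisfies $(n/j)^j\ge e^{n/(2\rho_0)}\ge N$. Hence $\kappa$ exists and $\rho\ge\rho_0$.

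By minimality of $\kappa$, and because $(n/x)^x$ increases on $[1,n/e]$,
$$\rho^{\kappa-1}\le N,\qquad \max\{n,N\}\le\rho^\kappa .$$

There is an integer $k$ with
$$k+1\ge\kappa/8,\qquad (k+1)\Lambda_k\le N^{2/3}.\tag{5}$$
If $\kappa<8$, take $k=0$. Otherwise take $k=\lfloor\kappa/4\rfloor$, for which
$$(k+1)\Lambda_k\le\Big(\frac{2en}{pk}\Big)^k\le(16e\rho/p)^{\kappa/4}\le\rho^{\kappa/2}\le N^{2/3}.$$

**Remark 3 (Quoted results).** We use Hoeffding's inequality, the Gaussian Poincaré inequality, and the following results.

* **BCH bound [18].** In a finite field $F$ of characteristic two, put $v_t(x)=(x,x^3,\dots,x^{2t-1})$. For at most $2t$ distinct nonzero $x$, these vectors are linearly independent over $\mathbb F_2$.
* **Weil–Carlitz–Uchiyama bound [18].** If $P\in F[x]$ has odd degree $D$, then $|\sum_{x\in F}(-1)^{\operatorname{Tr}P(x)}|\le(D-1)\sqrt{|F|}$.
* **Matrix sums [19].** Independent positive semidefinite $M\times M$ random matrices satisfy $\mathbb E\|\sum W_t\|\le2\|\sum\mathbb EW_t\|+C\log(2M)\,\mathbb E\max_t\|W_t\|$.
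* **Triple convolutions [20].** If three independent real variables have densities of total variation $b_1,b_2,b_3$, their sum has Fisher information at most $(b_1b_2+b_1b_3+b_2b_3)/2$.
* **Van Trees inequality [21].** Consider a scalar location model with Fisher information at most $I$. Let the prior have a compactly supported $C^1$ density with Fisher information $I_0$. Then every estimator has Bayes squared error at least $1/(I+I_0)$.

We write $f_0$ for the density $\cos^2(\pi x/2)$ on $[-1,1]$, where $\pi$ is the circle constant. It is $C^1$ on $\mathbb R$, and its Fisher information is $I_0=\pi^2$.

## Appendix B. Proofs of the Results about the Minimax Rate

### B.1 Proof of Lemma 1

The tail bound follows from (4). For independent $a_0,\dots,a_{N_1}\sim\pi$, set
$$h=Q(a_0)+\frac1{N_1}\sum_{t=1}^{N_1}\big(Q(a_t)-Q(a_0)\big)K_k(a_t,\cdot).$$
Given $a_0$, the summands are independent and $h$ has mean $Q^{\le k}$. Therefore
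$$\mathbb E\|h-Q^{\le k}\|^2\le\frac{\Lambda_k}{N_1}\mathbb E\big(Q(a_1)-Q(a_0)\big)^2=\frac{2\Lambda_k\operatorname{Var}Q}{N_1}\le\frac{2\Lambda_kn\epsilon^2}{N_1}.\qquad∎$$

### B.2 Proof of Lemma 2

Let $H=(\mathbb R^d)^{\otimes k}$ and $u(a)=(\psi(a)/|\psi(a)|)^{\otimes k}$, which is a unit vector. For a standard Gaussian vector $G$ in $\mathbb R^d\otimes H\otimes H$, define
$$\Phi(a)=\psi(a)\otimes u(a)\otimes u(a),\qquad \eta(a)=\langle G,\Phi(a)\rangle .$$
If $s$ is the cosine between $\psi(a)$ and $\psi(b)$, then $\mathbb E\,\eta(a)\eta(b)=|\psi(a)||\psi(b)|s^{2k+1}$.

**(a)** On $[-1,1]$ we have $1-s^{2k+1}\le(2k+1)(1-s)$. Hence
$$\mathbb E(\eta(a)-\eta(b))^2=(|\psi(a)|-|\psi(b)|)^2+2|\psi(a)||\psi(b)|(1-s^{2k+1})\le(2k+1)|\psi(a)-\psi(b)|^2 .$$
Let $b$ be $a\sim\pi$ with coordinate $i$ resampled. The left side averages to $2\,\mathbb E\|\eta-\mathbb E_i\eta\|^2$, and the right side to $2(2k+1)(|\mathcal A^i|-1)$. Summing over $i$ proves (a).

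**(b)** Let $a,b\sim\pi$ be independent, and put $Z=\langle\psi(a),\psi(b)\rangle$ and $l=k+1$. The variable $Z$ is a sum of $n$ independent centred terms, each in an interval of length $1/p$. Integrating Hoeffding's inequality gives
$$\mathbb EZ^{2l}\le2\,l!\,\big(n/(2p^2)\big)^l\le(nl/p^2)^l .$$
Consequently
$$\mathbb E|g(\eta)|^2=\mathbb E\frac{Z^{2l}}{(|\psi(a)||\psi(b)|)^{2k}}\le\frac{(nl/p^2)^l}{(pn)^{2l-2}}\le n^2\Big(\frac l{p^4n}\Big)^l .$$

**(c)** Let $(e_j)$ and $(f_b)$ be orthonormal bases of $\mathbb R^d$ and $H$. Put $Jw=\sum_bw\otimes f_b\otimes f_b$. Since $|u(a)|=1$, we have $Q(a)=\langle Jw+G,\Phi(a)\rangle$.

Condition on the estimator's random seed. Whether it queries a given sequence $a_1,\dots,a_N$ is determined by the values of $Q$ on that sequence. The posterior is therefore the same as if the sequence had been fixed in advance.

For a fixed sequence, the data are equivalent to $\Pi(Jw+G)$, where $\Pi$ is the orthogonal projection onto the span of the $\Phi(a_t)$. The posterior of $w$ is thus Gaussian with precision $\tau^{-2}I+J^\top\Pi J$.

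Let $P$ be the orthogonal projection of $\mathbb R^d\otimes H$ onto the span of the vectors $\psi(a_t)\otimes u(a_t)$. The range of $\Pi$ lies in the range of $P\otimes I_H$. Hence
$$\operatorname{tr}J^\top\Pi J\le\sum_j|(P\otimes I_H)Je_j|^2=\sum_{j,b}|P(e_j\otimes f_b)|^2=\operatorname{tr}P\le N.\qquad∎$$

### B.3 From Gaussian Priors to Worst-Case Risk

**Lemma 4.** Let $Q=\langle w,\psi\rangle+\eta$, where $w\sim\mathcal N(0,\tau^2I_d)$ and $\eta$ is an independent centred Gaussian function with $\mathbb E\,\mathcal E(\eta)\le md$. Suppose that for every estimator, except with probability $\omega$, the posterior of $w$ is Gaussian with precision of trace at most $T$. Then for $0<\delta<1/2$,
$$R_2\ge(1-2\delta)^3\Big(1-\frac\zeta\delta\Big)\frac{d\epsilon^2}{(m+\tau^2)T},\qquad \zeta=\omega+e^{-\delta^2d}+\frac{T\,\mathbb E|g(\eta)|^2}{\delta^2d^2}.$$
If the hypothesis holds for on-policy estimators, the conclusion holds for $R_2^{\rm on}$.

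*Proof.* Suppose the posterior covariance $\Sigma$ has $\operatorname{tr}\Sigma^{-1}\le T$. For $\lambda>0$, a Gaussian integral gives
$$\mathbb E\big[e^{-\lambda|w-\hat g|^2/2}\mid\text{data}\big]\le\det(I+\lambda\Sigma)^{-1/2}\le(1+\lambda d/T)^{-d/2}.$$
The second step uses that $x\mapsto\log(1+\lambda/x)$ is convex and decreasing.

Put $r=d/\sqrt T$ and $\theta=(1-\delta)^2$, and choose $\lambda$ with $\lambda d/T=1/\theta-1$. By Markov's inequality, the conditional probability that $|w-\hat g|\le(1-\delta)r$ is at most $(\theta e^{1-\theta})^{d/2}\le e^{-\delta^2d}$. Also, $g(Q)=w+g(\eta)$, and $\Pr(|g(\eta)|>\delta r)$ is at most the last term of $\zeta$. Hence $|\hat g-g(Q)|\ge(1-2\delta)r$ with probability at least $1-\zeta$.

Since $\mathbb E\,\mathcal E(Q)\le(m+\tau^2)d$, the event $\mathcal E(Q)\le(m+\tau^2)d/(1-\delta)$ has probability at least $\delta$. On this event $bQ\in\mathcal G_2(\epsilon)$, where
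$$b^2=\frac{(1-\delta)n\epsilon^2}{(m+\tau^2)d}.$$
Given any estimator, run it on $bQ$ and apply the preceding bound to its output divided by $b$. Conditionally on the event, its average risk is at least $(1-\zeta/\delta)\,b^2(1-2\delta)^2r^2/n$. This implies the claim. ∎

### B.4 Proof of Theorem 1

**Upper bound.** If $N\le n$, then $\kappa=1$, and the zero estimator has risk at most $\epsilon^2$. Otherwise use (1) with $k$ from (5) and $N_1=N_2=\lfloor(N-1)/2\rfloor\ge N/3$. By Lemma 1, its risk is at most
$$\frac{\mathbb E[|\psi|^2(Q-h)^2]}{nN_2}\le\frac{n\epsilon^2}{pN_2}\Big(\frac1{k+1}+\frac{2\Lambda_k}{N_1}\Big)\le\frac{Cn\epsilon^2}{\kappa N}.$$

**Lower bound.** Apply Lemmas 2 and 4 with $k+1=4\kappa$, $\tau=1$, $\delta=1/4$ and $T=N+d$. Remark 2 gives $T\le2\rho^\kappa/p$ and $4/(p^4\rho)\le\rho^{-1/2}$. Thus
$$\zeta\le e^{-n/16}+16T\rho^{-2\kappa}\le e^{-n/16}+\frac{32}{p\rho}\le\frac1{16}.$$
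It follows that $R_2\ge d\epsilon^2/(128\kappa(N+d))$. Since $d\ge n$, this proves the theorem. ∎

The hard games can be taken bounded by $Cn\epsilon$. Each $Q(a)$ has variance at most $2n/p$, and there are at most $p^{-n}$ joint actions. So $\max|Q|\le Cn$ except with probability $1/16$. Adding this probability to $\zeta$ leaves the stated bound valid, and the scale factor satisfies $b\le\epsilon$.

## Appendix C. Proofs of the Results about Optimal Constants

Constants in this appendix may also depend on $k$.

### C.1 Proof of Lemma 3

Write $Q=\sum_Uq_U\chi_U$, where $\chi_U(a)=\prod_{j\in U}a^j$, and put $\ell(U)=\sum_{j\in U}\ell_j$. Averaging over $u$ in (2) gives
$$\hat g^i=\sum_Uq_U\,\chi_{U\triangle\{i\}}(\xi)\,\mathbf 1\{\ell(U\triangle\{i\})=0\}.$$
The characters of $\xi$ are orthonormal. So the mean is $q_{\{i\}}=g^i$, and
$$\operatorname{Var}\hat g^i=\sum_{U\ne\{i\}}q_U^2\,\Pr\big(\ell(U\triangle\{i\})=0\big).\tag{6}$$

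It suffices to construct labels such that $\Pr(\ell(U)=0)$ vanishes for $1\le|U|\le2k+1$ and is at most $(1+\delta)2^{-r}$ for larger $U$. We concatenate two independent labels $\ell_i'$ and $\ell_i''$.

**First label.** Put $c_1=e^{4k+1}$. Choose a binary field $F$ with $M=|F|-1\ge ec_1n$ and $M=O(n)$. Draw distinct nonzero $x_1,\dots,x_n\in F$ uniformly, and set $\ell_i'=v_k(x_i)$. By the BCH bound, $\ell'(U)\ne0$ for $1\le|U|\le2k$.

Let $|U|=j\ge2k+1$. For nonzero $s\in F^k$, put $y_x=(-1)^{\operatorname{Tr}(s\cdot v_k(x))}$ for $x\ne0$. Weil's bound gives $|\sum_xy_x|\le2k\sqrt M$. For complex $z$ with $|z|=\sqrt{j/M}$,
$$\prod_x|1+zy_x|^2=\prod_x(1+|z|^2+2y_x\operatorname{Re}z)\le e^{j+4k\sqrt j}\le c_1^j .$$
The expectation of $\prod_{i\in U}y_{x_i}$ is the coefficient of $z^j$ in $\prod_x(1+zy_x)$, divided by $\binom Mj\ge(M/j)^j$. By Cauchy's coefficient bound, its absolute value is at most $(c_1j/M)^{j/2}$. This expression decreases in $j$ for $j\le n$, so it is $O(n^{-k-1/2})$. Fourier inversion on $F^k$ now gives
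$$\Pr(\ell'(U)=0)\le|F|^{-k}\big(1+O(n^{-1/2})\big).$$

**Second label.** We must exclude size $2k+1$ without increasing the probabilities at larger sizes. A parity bit would double them at even sizes. Instead we use the generators of Alon's pseudorandom graphs without short odd cycles [22, 23].

Take a binary field $F'$ of large constant order $L$. For $b=0,1$, let $W_b=\{x\ne0:\operatorname{Tr}(x^{4k+3})=b\}$. Draw $x_i'\in W_0$ and $x_i''\in W_1$ independently and uniformly, and set
$$\ell_i''=v_{2k+1}(x_i')+v_{2k+1}(x_i'').$$

If $|U|=2k+1$, then $\ell''(U)$ is a sum of $4k+2$ vectors. After equal pairs cancel, an odd number of those from $W_0$ remain. The BCH bound gives $\ell''(U)\ne0$.

For $x\ne0$, the indicator of $W_b$ is $\frac12\big(1+(-1)^{b+\operatorname{Tr}(x^{4k+3})}\big)$. Weil's bound shows that $|W_b|=L/2+O(\sqrt L)$. It also shows that every nontrivial character of $v_{2k+1}(x)$ has mean $O(L^{-1/2})$ on $W_b$. So every nontrivial character of $\ell_i''$ has mean at most $C/L$ in absolute value. For $|U|\ge2k+2$ and $L\ge C$, Fourier inversion gives
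$$\Pr(\ell''(U)=0)\le L^{-(2k+1)}\big(1+C^{2k+2}/L\big).$$

Take $L$ large in terms of $k$ and $\delta$, and multiply the two probabilities. Since $2^r=|F|^kL^{2k+1}$, the lemma follows. ∎

### C.2 Proof of Theorem 2

**Adaptive lower bound.** Fix $\tau$ and $\delta$. Apply Lemmas 2 and 4 with $m=2k+1$ and $T=N+d/\tau^2=(1+o(1))N$. Then $\zeta\le e^{-\delta^2n}+O(N/n^{k+1})\to0$. Let $n\to\infty$, and then let $\tau,\delta\to0$.

**Binary upper bound.** Average $\lfloor N/2^r\rfloor$ independent copies of (2). Since $2^r=o(N)$, Lemmas 1 and 3 bound the risk by $(1+\delta+o(1))\,n\epsilon^2/((2k+1)N)$. Let $\delta\to0$.

**On-policy upper bound.** Use (1) with $N_1=\lceil N/\log n\rceil$ and $N_2=N-N_1-1$. Then $\Lambda_k/N_1\to0$. By Lemma 1 and (4), the residual $f=Q-h$ satisfies
$$\mathbb E\|f\|^2\le(1+o(1))\frac{n\epsilon^2}{k+1},\qquad \mathbb E\,\mathcal E(f)=O(n\epsilon^2).$$

The function $b_i=|\psi^i|^2-\mathbb E|\psi^i|^2$ depends only on $a^i$, is centred, and is bounded by $1/p$. Therefore
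$$\mathbb E_\pi[b_if^2]=\mathbb E_\pi\big[b_i\,(f^2-(\mathbb E_if)^2)\big]\le\frac2p\|f-\mathbb E_if\|\,\|f\| .$$
Summing over $i$ gives
$$\mathbb E_\pi[|\psi|^2f^2]\le d\|f\|^2+\frac2p\sqrt{n\,\mathcal E(f)}\,\|f\| .$$
The last term has expectation $O(n^{3/2}\epsilon^2)$. Dividing by $nN_2$ proves the bound.

**On-policy lower bound.** Put $m=k+1\ge2$, and choose $m$ disjoint groups of $\lfloor n/m\rfloor$ agents. Let $\psi_{(l)}$ be the part of $\psi$ belonging to group $l$. Set
$$\phi=D^{-1/2}\,\psi_{(1)}\otimes\dots\otimes\psi_{(m)},$$
where $D=\Theta(n^m)$ is the dimension of this tensor. Then $\mathbb E\phi\phi^\top=I/D$.

Let $\eta=\sqrt d\,\langle G,\phi\rangle$ with $G$ standard Gaussian. This function has only interactions of order $m$. So $g(\eta)=0$ and $\mathbb E\,\mathcal E(\eta)=md$.

Let $\Gamma_{st}=\langle\phi(a_s),\phi(a_t)\rangle$, and let $X$ have rows $\psi(a_t)$. When $\Gamma$ is invertible, the posterior precision of $w$ is $\tau^{-2}I+X^\top(d\Gamma)^{-1}X$. We claim that $\|\Gamma-I\|\to0$ in probability.

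The entries of $\Gamma$ are bounded. Hoeffding's inequality within each group and a union bound give
$$\max_t|\Gamma_{tt}-1|\to0\text{ in probability},\qquad \mathbb E\max_{s\ne t}\Gamma_{st}^2=O\big((\log n/n)^m\big).$$

Let $\Delta$ be the off-diagonal part of $\Gamma$. For a uniformly random subset $W$ of the indices, $\Delta$ is four times the mean of the zero-padded block $\Gamma_{W^c,W}$. Hence $\mathbb E\|\Delta\|\le4\max_W\mathbb E\|\Gamma_{W^c,W}\|$.

Fix $W$ and condition on the samples in $W^c$. The columns of the block are independent, with second moment matrix $\Gamma_{W^c,W^c}/D$. The matrix inequality of Remark 3 gives
$$\mathbb E\|\Gamma_{W^c,W}\|^2\le\frac{2N}D\,\mathbb E\|\Gamma\|+CN\log(2N)\,\mathbb E\max_{s\ne t}\Gamma_{st}^2 .$$
Since $\alpha<m$, we obtain $(\mathbb E\|\Delta\|)^2\le o(1)(1+\mathbb E\|\Delta\|)$. This proves the claim.

Also, $\operatorname{tr}X^\top X/(Nd)\to1$ in probability. Lemma 4 therefore applies with $T=(1+o(1))N$ and $\omega=o(1)$. Let $n\to\infty$, and then let $\tau,\delta\to0$. ∎

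## Appendix D. Proof of Theorem 3

Actions are $\pm1$, and $\operatorname{dist}$ is Hamming distance. A local advantage is half the change in $Q$ under one flip. In each part we build a prior with bounded local advantages and then rescale it.

### D.1 Adaptive Estimators

Put $m=\lfloor n/2\rfloor$. The game depends on two groups of actions $x,y\in\{\pm1\}^m$. The group $y$ selects a cell, and each cell has its own hidden payoff vector for the group $x$. Define
$$c_0=\frac{e^{-20}}{16},\quad M=\Big\lceil\frac{2N}{c_0m}\Big\rceil,\quad L=\log(4M),\quad t=\sqrt{mL},\quad A=\Big\lfloor\frac m{3t}\Big\rfloor .$$
By Assumption 2 we may suppose that $t\le m/20$. Then $A\ge m/(6t)$ and $2A+1\le m/t\le t$.

**Step 1: cells with wide interiors.** Let $b$ and $F$ be the mass function and distribution function of $\operatorname{Bin}(m,1/2)$. Let $j$ be the largest integer with $F(j)\le1/(2M)$. Hoeffding's inequality gives $F(m/2-t)\le1/(4M)$. For $l\ge m/2-2t$,
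$$\frac{b(l-1)}{b(l)}=\frac l{m-l+1}\ge1-\frac{10t}m .$$
Shifting each index in $(m/2-t,\,j+1]$ down by $2A+1$ therefore gives
$$F(j-2A)\ge(1-10t/m)^{2A+1}\big(F(j+1)-F(m/2-t)\big)\ge\frac{e^{-20}}{4M}.$$

Draw independent uniform centres $z_1,\dots,z_M\in\{\pm1\}^m$. Let $U_s$ consist of the points within distance $j-A$ of $z_s$ and of no other centre. These sets are disjoint. Put
$$\lambda_s(y)=\min\{1,\operatorname{dist}(y,U_s^c)/A\},\qquad \mu_s=\mathbb E_y\lambda_s(y)\le1/M .$$

If $y$ is within distance $j-2A$ of $z_s$ and farther than $j$ from every other centre, then $\lambda_s(y)=1$. Hence the mean of $\mu_s$ over the centres is at least $F(j-2A)(1-F(j))^{M-1}\ge2c_0/M$.

Fix centres with $\sum_s\mu_s\ge2c_0$. The set $\mathcal C=\{s:\mu_s\ge c_0/M\}$ then has at least $c_0M\ge2N/m$ elements.

**Step 2: the prior.** Let the vectors $v_s\in[-1,1]^m$, for $s\in\mathcal C$, have independent coordinates with density $f_0$. Define
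$$Q(x,y)=\sum_{s\in\mathcal C}\lambda_s(y)\,\varphi(\langle x,v_s\rangle),\qquad \varphi(u)=2\sqrt m\,\tanh\frac u{2\sqrt m}.$$
A flip in $x$ changes $Q$ by at most $2$. A flip in $y$ affects at most two cells, so it changes $Q$ by at most $4\sqrt m/A\le24\sqrt L$. Thus $Q\in\mathcal G_\infty(12\sqrt L)$.

The $x$-part of $g(Q)$ is $\sum_s\mu_s\Psi(v_s)$, where $\Psi(v)=\mathbb E_x[x\,\varphi(\langle x,v\rangle)]$. The Jacobian $D\Psi=\mathbb E_x[xx^\top\varphi'(\langle x,v\rangle)]$ is symmetric, and $\varphi'(u)\ge1-u^2/(4m)$. For a unit vector $e$,
$$e^\top D\Psi(v)\,e\ge1-\frac{\mathbb E\langle e,x\rangle^2\langle v,x\rangle^2}{4m}\ge1-\frac{3|v|^2}{4m}\ge\frac14 .$$

**Step 3: posterior variance.** Fix the estimator's seed. A query with $y\in U_s$, $s\in\mathcal C$, reveals one linear measurement of $v_s$. Other queries reveal nothing. Let $N_s$ count the queries in $U_s$.

Given the transcript $\mathcal T$, the $v_s$ are independent. Each has density proportional to its prior density on an affine subspace of dimension at least $m-N_s$. Let $P_s$ be the projection onto the directions of that subspace, and let $\zeta_s$ be minus the gradient of the log prior density of $v_s$. Integration by parts within the subspace gives
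$$\mathbb E\big[\langle\Psi(v_s)-\mathbb E[\Psi(v_s)\mid\mathcal T],\,P_s\zeta_s\rangle\mid\mathcal T\big]=\mathbb E[\operatorname{tr}P_sD\Psi(v_s)\mid\mathcal T]\ge\frac{m-N_s}4 .$$

The right sides sum to at least $|\mathcal C|m/8$, while $\sum_s\mathbb E|\zeta_s|^2=|\mathcal C|mI_0$. By Cauchy–Schwarz,
$$\sum_{s\in\mathcal C}\mathbb E\operatorname{tr}\operatorname{Cov}(\Psi(v_s)\mid\mathcal T)\ge\frac{|\mathcal C|m}{64I_0}.$$
Conditional independence and $\mu_s\ge c_0/M$ now give $\mathbb E|\hat g-g(Q)|^2\ge cm/M$. Rescaling by $\epsilon/(12\sqrt L)$ yields $R_\infty\ge c\epsilon^2/(ML)$, which is (i). ∎

### D.2 On-Policy Estimators

The upper bound in (ii) follows from Theorem 1. If $\kappa>n^{1/10}$, then $\log N\le\kappa\log n\le10\kappa\log\kappa$, and the lower bound follows from (i).

Assume therefore that $\kappa\le n^{1/10}$, and put $k=100\kappa$. We have $N\le n^\kappa$, and we may suppose that $2k\le\sqrt n$. All $o(\cdot)$ terms below are uniform over this range of $\kappa$.

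**Step 1: a Lipschitz envelope of a Gaussian function.** Put $\phi(a)=(a/\sqrt n)^{\otimes k}$ and $L^2=8k\log(4e^2k)$. Define
$$F_G(a)=\max_b\big\{\sqrt n\,\langle G,\phi(b)\rangle-L\operatorname{dist}(a,b)\big\}.$$
This function is $L$-Lipschitz in $a$ and $\sqrt n$-Lipschitz in $G$. Let $\tilde F_G(a)$ be the same maximum restricted to $\operatorname{dist}(a,b)\le r$, where $r=n/(4k)$.

Let $G$ be standard Gaussian. If $\operatorname{dist}(a,b)=j$, then $\sqrt n\,\langle G,\phi(b)-\phi(a)\rangle$ has variance $2n(1-(1-2j/n)^k)\le4kj$. For $j>r$, there are at most $(4ek)^j$ such points $b$. Comparing each of them with $b=a$ gives
$$\Pr\big(F_G(a)\ne\tilde F_G(a)\big)\le\sum_{j>r}(4ek)^je^{-L^2j/(8k)}\le2e^{-r}.\tag{7}$$

We also need the following bound, which uses the Frobenius norm and independent $a,b\sim\pi$:
$$\omega:=\|\mathbb E\phi\phi^\top\|\le\big(\mathbb E(\langle a,b\rangle/n)^{2k}\big)^{1/2}\le(2k/n)^{k/2}\le n^{-25\kappa}.$$

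**Step 2: making the observations almost independent.** Let $a_1,\dots,a_N$ be the on-policy samples. Let $G_0$ and $\zeta_1,\dots,\zeta_N$ be independent standard Gaussians. Define
$$T_tG=G+\big(\zeta_t-\langle G,\phi(a_t)\rangle\big)\phi(a_t),\qquad G_t=T_tG_{t-1}.$$
The map $T_t$ resamples the component along $\phi(a_t)$, and it is 1-Lipschitz. Each $G_t$ is standard Gaussian given the samples, so it is independent of them.

Let $\Psi$ be a $\sqrt n$-Lipschitz function of $G$. It may depend on $a_s$ for some $s\ne t$, and also on $\zeta_s$ if $s>t$. Given $\Psi$ and $a_t$, apply the one-dimensional Gaussian Poincaré inequality along $\phi(a_t)$. Since $a_t$ is independent of $(\Psi,G_{t-1})$,
$$\mathbb E\big(\Psi(G_t)-\Psi(G_{t-1})\big)^2\le2\,\mathbb E\langle\nabla\Psi(G_{t-1}),\phi(a_t)\rangle^2\le2n\omega .$$

Put $\Delta=N\sqrt{2n\omega}\le n^{-10\kappa}$. Apply the last bound to $G\mapsto F_{T_sG}(a_s)$ at the steps before $s$, and to $G\mapsto F_G(a_s)$ at the steps after $s$. Apply it also to $G\mapsto g^i(F_G)$ at every step. The triangle inequality gives
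$$\mathbb E\big(F_{G_N}(a_s)-F_{T_sG_0}(a_s)\big)^2\le\Delta^2,\qquad \mathbb E\big(g^i(F_{G_N})-g^i(F_{G_0})\big)^2\le\Delta^2.\tag{8}$$

Given $G_0$ and the samples, the variables $Z_s=\tilde F_{T_sG_0}(a_s)$ are independent. Moreover, $Z_s/\sqrt n=H_s(\zeta_s)$, where $H_s$ is a maximum of affine functions with slopes $(1-2j/n)^k\in[1/2,1]$, for $j\le r$.

Thus $H_s$ is convex and increasing. The density of $H_s(\zeta_s)$ is the product of a unimodal function bounded by $0.4$ and a monotone function with values in $[1,2]$. Its total variation is at most $2\cdot0.8+0.4=2$.

**Step 3: the prior.** Run Step 2 three times with the same samples and independent Gaussians, indexed by $l=1,2,3$. Let $w$ have independent coordinates with density $f_0$. Let the values $U(a)$ be independent and uniform on $[-1,1]$. Define
$$Q(a)=\langle w,a\rangle+\sum_{l=1}^3F_{G_N^l}(a)+U(a).$$
This function is independent of the samples and lies in $\mathcal G_\infty(2L)$.

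Compare the observations $Q(a_s)$ with the idealised observations
$$Y_s=\langle w,a_s\rangle+Z_s^1+Z_s^2+Z_s^3+U_s,$$
where the $U_s$ are independent and uniform on $[-1,1]$. Shifting such a uniform variable by $x$ changes its law by at most $|x|/2$ in total variation. The samples are distinct except with probability $N^22^{-n}$. By (7) and (8), the two observation vectors, each taken jointly with $w$, the samples and the $G_0^l$, have laws within total variation distance
$$N^22^{-n}+6Ne^{-r}+2N\Delta=o(1/N).$$

**Step 4: the error.** Reveal the $G_0^l$ to the estimator. In the idealised experiment, the noise terms are then conditionally independent. By the triple convolution bound, each has Fisher information at most $6/n$, since adding $U_s$ cannot increase it. Conditioning also on the other coordinates of $w$, the van Trees inequality shows that every estimator of $w_i$ has squared error at least $1/(I_0+6N/n)$.

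An estimator with values in $[-1,1]$ has loss at most $4$. So the same bound holds for it in the real experiment, up to $o(1/N)$. Apply this to
$$\hat w_i=\operatorname{clip}_{[-1,1]}\Big(\hat g^i-\sum_lg^i(F_{G_0^l})\Big).$$
By (8) and $\mathbb E\,g^i(U)^2\le2^{-n}$,
$$\sqrt{\mathbb E(\hat g^i-g^i(Q))^2}\ \ge\ \sqrt{\mathbb E(\hat w_i-w_i)^2}-3\Delta-2^{-n/2}\ \ge\ c\sqrt{\min\{1,n/N\}} .$$
Rescale by $\epsilon/(2L)$. Since $L^2=O(\kappa\log(2\kappa))$, this proves (ii). ∎

## Appendix E. Proof of Theorem 4

Let $\nu(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s)$ and $\bar\beta=\beta/(1-\gamma)$. Write $\|f\|_\nu^2=\sum_s\nu(s)\|f(s,\cdot)\|^2$.

**The critic.** In each of $N_1=\lfloor N/2\rfloor$ trajectories, independently select time $t$ with probability $(1-\gamma)\gamma^t$. Record the state, the joint action $a$, and the discounted return $R$ from that time. If state $s$ has $m_s\ge1$ records, let $h(s,\cdot)$ be the average of $R\,K_k(a,\cdot)$ over them, using the kernel of $\pi(\cdot\mid s)$. Otherwise set $h(s,\cdot)=0$.

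Given $m_s\ge1$, the summands are independent with mean $Q^{\le k}(s,\cdot)$. Including the case $m_s=0$, we get
$$\mathbb E\big[\|h(s,\cdot)-Q^{\le k}(s,\cdot)\|^2\mid m_s\big]\le\frac{2\Lambda_k\bar\beta^2}{m_s+1}.$$
Since $m_s$ is binomial, $\nu(s)\,\mathbb E[(m_s+1)^{-1}]\le1/(N_1+1)$. The residual $f=Q-h$ therefore satisfies
$$\mathbb E\|f\|_\nu^2\le\frac{n\epsilon^2}{k+1}+\frac{4S\Lambda_k\bar\beta^2}N.\tag{9}$$

**Unbiasedness.** Condition on $h$ and take a fresh trajectory. Put $f_t=f(s_t,a_t)$, $\bar f_t=\mathbb E_af(s_t,a)$ and $\zeta_t=r_t+\gamma V(s_{t+1})-Q(s_t,a_t)$. Then $\delta_t=\zeta_t+f_t-\gamma\bar f_{t+1}$, so
$$Y_t:=\sum_{l\ge t}\gamma^{l-t}\delta_l=f_t+\sum_{l>t}\gamma^{l-t}(f_l-\bar f_l)+\sum_{l\ge t}\gamma^{l-t}\zeta_l .$$
The terms after $f_t$ are martingale differences. Hence $\mathbb E[Y_t\mid s_t,a_t]=f_t$, and (3) is unbiased.

**Variance.** Orthogonality of these differences gives $\mathbb EY_t^2\le\sum_{l\ge t}\gamma^{2(l-t)}(\mathbb Ef_l^2+\sigma^2)$. By Cauchy–Schwarz and $\sum_{t\le l}\gamma^{2l-t}\le\gamma^l/(1-\gamma)$,
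$$\mathbb E\Big|\sum_t\gamma^tz_t^iY_t\Big|^2\le\frac{B^2}{1-\gamma}\sum_t\gamma^t\,\mathbb EY_t^2\le\frac{B^2(\|f\|_\nu^2+\sigma^2)}{(1-\gamma)^3}.$$

At each state, $\mathbb E_a[hz^i]=\mathbb E_a[(A^i-f)z^i]$. The other part of (3) therefore has second moment at most
$$\frac{2B^2(\|A^i\|_\nu^2+\|f\|_\nu^2)}{(1-\gamma)^2}.$$

Average over $i$, using $\frac1n\sum_i\|A^i\|_\nu^2\le\epsilon^2\le2n\epsilon^2/(k+1)$. The conditional mean of (3) does not depend on $h$, so averaging over the remaining trajectories divides the variance by at least $N/2$. Substituting (9) gives the first claim.

For the second claim, take $k$ from (5). The condition on $N$ gives
$$\frac{S\Lambda_k\bar\beta^2}N\le\frac{n\epsilon^2\Lambda_k}{N^{2/3}}\le\frac{n\epsilon^2}{k+1}\le\frac{8n\epsilon^2}\kappa.\qquad∎$$
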